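\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled,noend,vlined]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\renewcommand{\vec}[1]{\bm{#1}}
\newcommand{\x}{\vec{x}}
\newcommand{\z}{\vec{z}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rel}{\mathsf{R}}
\newcommand{\Avg}{\overline{\mathsf{R}}}
\newcommand{\Obl}{\mathsf{Obl}}
\newcommand{\Awr}{\mathsf{Awr}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\eps}{\varepsilon}

\title{Distribution-Free Probabilistic Explanations}
\author{Claude}
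\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A probabilistic explanation is a short rule under which a model almost always repeats its prediction. The words ``almost always'' refer to a data distribution, which is usually unknown and has dependent features. We show that, in the worst case, knowing this distribution is worth nothing. For every classifier, class and sparsity budget $k$, there is one randomized explainer that never sees the data and whose worst-case relevance error, averaged over instances, equals that of the best explainer that knows the distribution and may use any function of $k$ features. The common value is given by a linear program. For tree ensembles we obtain a linear-time explainer that has average error at most $\eps$ under \emph{every} distribution. On an instance of normalized margin $\theta$, it reports $\widetilde{O}(\log(1/\eps)/\theta)$ decision paths, whatever the number of trees and features. Path sampling is exactly minimax optimal for random forests, and it is near-optimal on each individual instance for linear and additive classifiers. Methods that read explanations off a faithful surrogate need $\Omega(\log(1/\eps)/\theta^2)$ paths. For an arbitrary black-box classifier, the error of path sampling is at most half the exponential loss of the ensemble used to approximate it.
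\end{abstract}

\noindent\textbf{Keywords:} Explainable Artificial Intelligence; Probabilistic Explanations; Distribution-Free Guarantees; Tree Ensembles; Minimax Theorems

\section{Introduction}
\label{sec:introduction}

A person whose loan or diagnosis is decided by a model is owed a reason that is both short and trustworthy. Formal explainability makes this demand precise. Given a classifier $f$ and an instance $\x$, an \emph{abductive explanation} is a set $S$ of features such that every instance agreeing with $\x$ on $S$ receives the label $f(\x)$ \citep{Ignatiev2019}. The guarantee is unconditional, but the set is often too long to read. For a majority vote over $d$ features, it must contain more than half of them.

\emph{Probabilistic explanations} shorten the rule by tolerating a few exceptions \citep{Ribeiro2018,Waldchen2021,Izza2023}. For a distribution $\D$ and a budget $k$, one minimizes the \emph{relevance error}:
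\begin{equation}
\label{pb:known}
\tag{P1}
\begin{aligned}
\text{minimize}\quad & \Prob_{\z\sim\D}\left[f(\z)\neq f(\x)\mid \z_S=\x_S\right]\\
\text{subject to}\quad & |S|\le k
\end{aligned}
\end{equation}
\citet{Koriche2026} extend this objective to regression and to sparse linear explanations. They show that the extension is $\mathsf{NP}^{\mathsf{PP}}$-hard for neural networks, and they bound the relevance error by the fidelity error of a surrogate, for a family of product distributions.

The weak point of \eqref{pb:known} is $\D$. The main positive results assume independent features \citep{Blanc2021,Subercaseaux2025,Koriche2026}. Real features are dependent, and their distribution is unknown and varies between groups and over time. Estimating it is difficult, because few data points may survive conditioning on $S$. Both \citet{Blanc2021} and \citet{Koriche2026} name the removal of the independence assumption as a direction for future work. The latter also ask whether relevance can be optimized without passing through fidelity, and they propose richer classes of explanations.

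\begin{example}
\label{ex:loan}
A lender uses a random forest of $500$ trees and approves an application when more than $250$ trees vote for it. One applicant receives $400$ votes. Reporting the decision paths of $251$ favorable trees proves the approval, but nobody can read the proof. Reporting a handful of paths is readable, but it looks like cherry-picking: a rejected applicant may have $250$ favorable trees too. Whether the handful is informative seems to depend on the population of applicants.
\end{example}

This raises the question studied here: \emph{how much of the guarantee survives when nothing is known about $\D$?} We let a randomized explainer $Q$ choose the explanation from $f$ and $\x$ alone. We measure its error on instances drawn from the population, and we let an adversary choose that population:
\begin{equation}
\label{pb:free}
\tag{P2}
\begin{aligned}
\text{minimize}\quad & \sup_{\D}\ \E_{\x\sim\D}\,\E_{S\sim Q(\x)}\,\Prob_{\z\sim\D}\left[f(\z)\neq f(\x)\mid \z_S=\x_S\right]\\
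\text{subject to}\quad & |S|\le k \text{ for every output } S \text{ of } Q
\end{aligned}
\end{equation}
The objective is a ratio that depends on $\D$ in three places, so the usual minimax theorem does not apply to it directly. We nevertheless solve it exactly, one class at a time. The optimal explainer attaches a fixed nonnegative weight to each rule. On input $\x$, it draws one of the rules that $\x$ satisfies, with probability proportional to its weight. Fixing the weights in advance is what prevents cherry-picking.

\begin{example}
\label{ex:seven}
In Example~\ref{ex:loan}, report the paths of seven trees drawn at random among the favorable ones. Take any population in which at least half of the applicants receive $400$ votes or more. By Theorem~\ref{thm:forest}, the average relevance error over these applicants is below $4\%$. The same seven-path procedure works for all such populations, however their features are correlated.
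\end{example}

Our contributions are the following.
\begin{itemize}
\item \textbf{An exact minimax theorem.} For each class, one explainer that ignores the data matches, with the same budget and the same worst-case error, explainers that know $\D$ and have unlimited time (Theorem~\ref{thm:minimax}). This remains true if they may use linear, polynomial or arbitrary rules on $k$ features. A version with a logarithmic loss in the budget holds for regression (Corollary~\ref{cor:all}).
\item \textbf{Linear-time explainers that are valid under every distribution.} We determine the exact worst-case trade-off between size and error for random forests (Theorem~\ref{thm:forest}). For weighted ensembles, the size adapts to the margin of each instance (Theorem~\ref{thm:ensemble}). For linear and additive classifiers, it is near-optimal on every instance simultaneously (Theorem~\ref{thm:instance}).
\item \textbf{A model-agnostic bound.} For any black-box classifier and any distribution, sampling paths from an approximating ensemble gives an average relevance error of at most half its exponential loss (Theorem~\ref{thm:blackbox}).
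\item \textbf{The price of fidelity.} For classification, explanations obtained from faithful surrogates can be quadratically longer than necessary (Theorem~\ref{thm:surrogate}). For regression with averaged trees, they are optimal up to a constant factor (Theorem~\ref{thm:regression}).
\end{itemize}

Two limits should be stated at the outset. The guarantees hold on average over instances, and hence for most instances. Proposition~\ref{prop:necessary} shows that this cannot be avoided. Also, optimality is measured against the worst distribution. We do not solve \eqref{pb:known} for a particular $\D$, so the known hardness results stand.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:problem} defines the problem. Section~\ref{sec:unknown} proves the minimax theorem, and Section~\ref{sec:cost} derives the algorithms. Section~\ref{sec:surrogates} compares them with surrogate methods, and Section~\ref{sec:conclusion} concludes. The paper is theoretical and reports no experiments.

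\section{Related Work}
\label{sec:related}

We first review what is known about probabilistic explanations, and then credit the ideas on which our proofs build.

\subsection{Probabilistic Explanations}

Small probabilistic explanations are hard to find, and even to approximate, for circuits and neural networks \citep{Waldchen2021} and for decision trees \citep{Arenas2022,Kozachinskiy2023}, already under the uniform distribution. \citet{Bassan2026} prove inapproximability under empirical distributions. On the positive side, \citet{Subercaseaux2025} give a polynomial-time algorithm for linear classifiers under the uniform distribution. Under the same distribution, \citet{Blanc2021} explain most instances of a black-box model with rules of size polynomial in its average certificate complexity. The bound of \citet{Koriche2026} holds for every instance $\x$, under a product distribution centered at $\x$, and loses a factor exponential in $k$. The methods of \citet{Ribeiro2018} and \citet{Wang2021} accommodate dependent features, but they need a sampler or a model of $\D$ and search heuristically.

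Two known approaches work under every distribution. The first returns abductive explanations. For ensembles, these include majoritary reasons \citep{Audemard2022} and tree-specific explanations \citep{Audemard2023}, which in general must fix the outputs of a constant fraction of the trees. The second subsamples the ensemble. By the argument of \citet{Schapire1998}, $O(\log(1/\eps)/\theta^2)$ random trees reproduce the predictions of margin $\theta$ with error $\eps$. By the argument of \citet{Blanc2021}, the paths of an accurate surrogate are precise explanations on average. We regard this combination as known. Theorem~\ref{thm:surrogate} shows that its exponent cannot be improved within that approach.

The closest work in aim is that of \citet{Waldchen2024} on Merlin--Arthur classifiers. Their \emph{average precision} is one minus our average relevance error, and \citet{Dasgupta2022} study a similar quantity under the name of sufficiency. \citet{Waldchen2024} bound it without assuming independence. Their bound on the whole dataset involves the \emph{asymmetric feature correlation}, a property of the data that can be exponentially large and that they assume to be constant. Our bounds contain no such parameter.

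\subsection{Certificates and Sampling}

A nonnegative combination of conjunctions is called a \emph{conical junta}. The linear program of Section~\ref{subsec:minimax} and its dual are known in complexity theory, where they characterize the class $\mathsf{SBP}$ through the corruption bound \citep{GoosWatson2016,Goos2016}. We claim no novelty for that duality. What is new, to our knowledge, is that this program determines the exact value of the conditional objective \eqref{pb:free}, and that sampling from its solution is an optimal explainer.

Our key lemma compares an instance with a second one resampled from the explanation. It is related to the planting argument of \citet{Achlioptas2008} and to its use by \citet{Mossel2022}. The independent sampling of trees in Algorithm~\ref{alg:sample} has the form of the coupling of \citet{Edwards1988}. The lower bound of Theorem~\ref{thm:instance} is a block-sensitivity argument \citep{Nisan1991}. The lower bound of Theorem~\ref{thm:regression} follows the idea behind the failure of $\mathsf{SBP}$ to be closed under intersection \citep{Goos2016}. Finally, \citet{Glazer2006} use linear programming to study persuasion with limited evidence, for a known prior.

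\section{Problem Formulation}
\label{sec:problem}

This section defines rules and explainers, and then shows that the two relaxations in \eqref{pb:free}, averaging and randomization, are both needed.

\subsection{Notation}

\paragraph{Instances and Models.}
The instance space $\X$ is a nonempty subset of a product $\Omega_1\times\dots\times\Omega_d$ of finite domains. For trees over numerical attributes, the features are the Boolean tests that occur in the trees. A \emph{model} is a map $f:\X\to[-1,1]$, and it is a \emph{classifier} if its values lie in $\{-1,+1\}$. As in \citet{Koriche2026}, the loss is $\ell(y,y')=(y-y')^2/4$, which is the zero-one loss for classifiers. We write $\one_A$ for the indicator of a set $A$, and $(v)_i=v(v-1)\cdots(v-i+1)$ for the falling factorial.

\paragraph{Rules.}
A \emph{rule} is a subset of $\X$. A \emph{$k$-cube} is a rule of the form $\{\z\in\X:\z_S=\vec a\}$ with $|S|\le k$; the case $S=\emptyset$ gives $\X$. A \emph{$k$-rule} is a rule whose membership depends on at most $k$ features. It is therefore a disjoint union of $k$-cubes. The \emph{size} of a rule is the least $k$ for which it is a $k$-rule.

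Our explainers return cubes, and our lower bounds apply to all rules. Both therefore cover the linear explanations of \citet{Koriche2026}. Indeed, the set $\{\z:\vec w\cdot\z=\vec w\cdot\x\}$ is a $k$-rule when $\vec w$ is $k$-sparse. Conversely, for features in $\{-1,+1\}$, take $w_j=x_j$ on $S$ and the intercept $f(\x)-|S|$. This linear function equals $f(\x)$ exactly on the cube $\{\z_S=\x_S\}$.

\subsection{Explainers}

\begin{definition}[Relevance Error]
Let $\D$ be a distribution with $\D(\x)>0$, and let $C$ be a rule containing $\x$. Its \emph{relevance error} is $\Rel_{f,\x,\D}(C)=\E_{\z\sim\D}[\ell(f(\z),f(\x))\mid\z\in C]$.
\end{definition}

\begin{definition}[Explainer]
An \emph{explainer} $Q$ assigns to each $\x\in\X$ a distribution $Q(\x)$ over rules containing $\x$. Together with a distribution $\D$, it defines the experiment
\begin{equation}
\label{eq:experiment}
\x\sim\D,\qquad C\sim Q(\x),\qquad \z\sim\D(\,\cdot\mid C)
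\end{equation}
The \emph{average relevance error} of $Q$ is $\Avg_{f,\D}(Q)=\E[\ell(f(\z),f(\x))]=\E[\Rel_{f,\x,\D}(C)]$. The explainer is \emph{$\eps$-valid} if $\Avg_{f,\D}(Q)\le\eps$ for every $\D$.
\end{definition}

Probabilities involving both $\x$ and $\z$ always refer to \eqref{eq:experiment}. By Markov's inequality, an $\eps\delta$-valid explainer returns a rule of relevance error at most $\eps$ with probability at least $1-\delta$ over $\x$ and $C$. The sizes obtained in Theorems~\ref{thm:forest} and~\ref{thm:ensemble} are logarithmic in the inverse error, so this conversion is cheap. Validity also holds within every subgroup of a population, since a subgroup is just another distribution.

We compare \emph{oblivious} explainers, which are chosen before $\D$, with \emph{aware} explainers, which are chosen after it:
\[
\Obl_k(f)=\inf_{Q\text{ returning $k$-cubes}}\ \sup_{\D}\ \Avg_{f,\D}(Q),
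\qquad
\Awr_k(f)=\sup_{\D}\ \inf_{Q\text{ returning $k$-rules}}\ \Avg_{f,\D}(Q)
\]
Clearly $\Awr_k(f)\le\Obl_k(f)$.

\subsection{Averaging and Randomization}

Call a rule \emph{abductive} if $f$ is constant on it.

\begin{proposition}[Both Relaxations Are Needed]
\label{prop:necessary}
Let $f$ be a classifier and $Q$ an explainer.
\begin{enumerate}
\item[(i)] If $Q$ is deterministic and $\eps$-valid with $\eps<1/4$, then it returns only abductive rules.
\item[(ii)] If $\E_{C\sim Q(\x)}[\Rel_{f,\x,\D}(C)]\le\eps$ for every $\D$ with $\D(\x)>0$, then $Q(\x)$ is abductive with probability at least $1-\eps$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Suppose that the rule returned for $\x$ contains an instance $\x'$ of the other class. Under the uniform distribution on $\{\x,\x'\}$, the average error is at least $1/4$.

(ii) We may assume that the other class is nonempty. Give mass $\eta$ to $\x$ and spread the rest uniformly over that class. As $\eta\to0$, the error of every non-abductive rule containing $\x$ tends to $1$.
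\end{proof}

\section{Dealing with Unknown Distributions}
\label{sec:unknown}

Throughout this section, $A$ and $B$ are disjoint subsets of $\X$. The set $A$ contains the instances to be explained, and $B$ contains those that count as errors. For example, they may be the two classes, or $A$ may contain only the confident predictions of one class. Section~\ref{subsec:exchange} bounds the error of a family of explainers, and Section~\ref{subsec:minimax} shows that this family contains an optimal one.

\subsection{From Scores to Relevance}
\label{subsec:exchange}

\begin{definition}[Score and Sampler]
A \emph{score of degree $k$} is given by a weight $\varphi(C)\ge0$ on each $k$-cube $C$. Its value at $\x$ is $Z(\x)=\sum_{C\ni\x}\varphi(C)$. On an instance with $Z(\x)>0$, its \emph{sampler} returns each cube $C\ni\x$ with probability $\varphi(C)/Z(\x)$.
\end{definition}

When a construction lists the same cube several times, we add its weights. Multiplying all weights by a positive constant does not change the sampler.

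The sampler has a useful symmetry. Under it, the probability of a pair $(\x,\z)$, multiplied by $Z(\x)$, equals $\D(\x)\D(\z)\sum_{C\ni\x,\z}\varphi(C)/\D(C)$. This expression is unchanged when $\x$ and $\z$ are exchanged. A move from a high score to a low one is thus less likely than the reverse move, by exactly the ratio of the scores, whatever $\D$ is. The next lemma turns this observation into sharp bounds. For $s,t\ge0$, let
\begin{equation}
\label{eq:h}
h(s,t)=\frac{st}{s+t}=\min_{0\le\tau\le1}\left(\tau^2s+(1-\tau)^2t\right),\qquad h(0,0)=0
\end{equation}

\begin{lemma}[Exchange]
\label{lem:exchange}
Let $Z$ be a score that is positive on $A$, and let $Q$ agree with its sampler on $A$. For every distribution $\D$:
\begin{enumerate}
\item[(i)] if $Z\ge1$ on $A$, then $\Prob[\x\in A,\z\in B]\le h\big(\D(A),\E_\D[Z\one_B]\big)\le\E_\D[Z\one_B]$;
\item[(ii)] in all cases, $\Prob[\x\in A,\z\in B]\le\frac12\sqrt{\E_\D[\one_A/Z]\ \E_\D[Z\one_B]}$.
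\end{enumerate}
\end{lemma}
\begin{proof}
For each cube $C$, define
\[
p_C=\D(A\cap C),\quad t_C=\D(B\cap C),\quad
s_C=\sum_{\x\in A\cap C}\frac{\D(\x)}{Z(\x)},\quad
s'_C=\sum_{\x\in A\cap C}\frac{\D(\x)}{Z(\x)^2}
\]
Exchanging the order of summation gives
\begin{equation}
\label{eq:sums}
\sum_C\varphi(C)s_C=\D(A),\qquad
\sum_C\varphi(C)s'_C=\E_\D[\one_A/Z],\qquad
\sum_C\varphi(C)t_C=\E_\D[Z\one_B]
\end{equation}
The probability that $\x\in A$ and that $Q$ returns $C$ is $\varphi(C)s_C$. Since $A$ and $B$ are disjoint, $\D(C)\ge p_C+t_C$. Hence
\begin{equation}
\label{eq:master}
\Prob[\x\in A,\z\in B]\le\sum_{C:\,p_Ct_C>0}\varphi(C)\,\frac{s_Ct_C}{p_C+t_C}
\end{equation}

(i) Here $s_C\le p_C$, so each fraction in \eqref{eq:master} is at most $h(s_C,t_C)$. By \eqref{eq:h} and \eqref{eq:sums}, the sum is at most $\tau^2\D(A)+(1-\tau)^2\E_\D[Z\one_B]$ for every $\tau\in[0,1]$. Minimizing over $\tau$ gives the first inequality, and $\tau=0$ gives the second.

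(ii) The Cauchy--Schwarz inequality gives $s_C\le\sqrt{p_Cs'_C}$. Also $p_C+t_C\ge2\sqrt{p_Ct_C}$. Each fraction in \eqref{eq:master} is therefore at most $\frac12\sqrt{s'_Ct_C}$. A second application of Cauchy--Schwarz, with \eqref{eq:sums}, concludes the proof.
\end{proof}

The lemma needs no lower bound on the probability $\D(C)$ of the conditioning event. Dividing by that probability is what causes the exponential factor in the bound of \citet{Koriche2026}.

\subsection{The Minimax Theorem}
\label{subsec:minimax}

Lemma~\ref{lem:exchange} suggests choosing a score that is large on $A$ and small on $B$.

\begin{definition}[Separation Ratio]
For nonempty $A$ and $B$, the \emph{separation ratio} $\rho_k(A,B)$ is the value of the following linear program in the variables $r\ge0$ and $\varphi(C)\ge0$, where $C$ ranges over $k$-cubes:
\begin{equation}
\label{pb:lp}
\tag{LP}
\begin{aligned}
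\text{minimize}\quad & r\\
\text{subject to}\quad & Z(\x)\ge1\quad\text{for all }\x\in A\\
& Z(\z)\le r\quad\text{for all }\z\in B
\end{aligned}
\end{equation}
\end{definition}

Putting weight $1$ on $\X$ shows that $\rho_k(A,B)\le1$. For $\rho\in[0,1]$ and a base rate $p\in(0,1)$, let
\[
e(\rho,p)=\frac{\rho(1-p)}{p+\rho(1-p)}
\]

\begin{theorem}[Minimax]
\label{thm:minimax}
Let $A,B\subseteq\X$ be disjoint and nonempty, let $k\ge0$, and let $\rho=\rho_k(A,B)$. There are an explainer $Q^*$ returning $k$-cubes, a distribution $\alpha$ on $A$ and a distribution $\beta$ on $B$ such that, for every $p\in(0,1)$:
\begin{enumerate}
\item[(i)] under every $\D$ with $\D(A)\ge p$, the explainer $Q^*$ satisfies $\Prob[\z\in B\mid\x\in A]\le e(\rho,p)$;
\item[(ii)] under $\D_p=p\alpha+(1-p)\beta$, every $k$-rule $C$ with $\D_p(C)>0$ satisfies $\D_p(B\mid C)\ge e(\rho,p)$.
\end{enumerate}
Consequently,
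\[
\min_Q\ \max_{\D:\,\D(A)=p}\ \Prob[\z\in B\mid\x\in A]
\;=\;
\max_{\D:\,\D(A)=p}\ \min_Q\ \Prob[\z\in B\mid\x\in A]
\;=\;e(\rho,p)
\]
whether $Q$ ranges over explainers returning $k$-cubes or over explainers returning $k$-rules.
\end{theorem}
\begin{proof}
(i) Let $Z$ be an optimal score for \eqref{pb:lp}. Let $Q^*$ be its sampler on $A$, and let it return $\X$ elsewhere. Since $h$ is nondecreasing in each argument, Lemma~\ref{lem:exchange}(i) gives
\[
\Prob[\z\in B\mid\x\in A]\le\frac{h(\D(A),\rho\,\D(B))}{\D(A)}=\frac{\rho\,\D(B)}{\D(A)+\rho\,\D(B)}\le e(\rho,p)
\]
where the last step uses $\D(A)\ge p$ and $\D(B)\le1-p$.

(ii) The dual of \eqref{pb:lp} has as variables a nonnegative measure $\nu$ on $A$ and a nonnegative measure $\beta$ on $B$. It maximizes $\nu(A)$ subject to $\beta(B)\le1$ and $\nu(C)\le\beta(C)$ for every $k$-cube $C$. By strong duality, some feasible pair has $\nu(A)=\rho$. Adding mass to $\beta$ preserves the constraints on cubes, so we may assume $\beta(B)=1$. Let $\alpha=\nu/\rho$ if $\rho>0$, and let $\alpha$ be any distribution on $A$ otherwise. Then
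\begin{equation}
\label{eq:domination}
\beta(C)\ge\rho\,\alpha(C)
\end{equation}
for every $k$-cube $C$. Summing over disjoint cubes extends \eqref{eq:domination} to every $k$-rule. If $\D_p(C)>0$, then
\[
\D_p(B\mid C)=\frac{(1-p)\beta(C)}{p\,\alpha(C)+(1-p)\beta(C)}\ge e(\rho,p)
\]

Part (i) bounds the min-max from above by $e(\rho,p)$, and part (ii) bounds the max-min from below by the same value. A max-min never exceeds the corresponding min-max, so the three quantities are equal.
\end{proof}

The optimal explainer does not depend on the base rate. Moreover, the hard distribution defeats every individual rule, including rules of very small coverage. In the worst case, neither data nor a richer language on $k$ features improves on sampling conjunctions.

\subsection{Amplification and Regression}

The first consequence is that a slight advantage can be amplified into near certainty.

\begin{corollary}[Amplification]
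\label{cor:amplify}
For every integer $m\ge1$, we have $\rho_{mk}(A,B)\le\rho_k(A,B)^m$. In particular, let $\gamma\in(0,1/2]$ and $\eps\in(0,1)$. Suppose that every distribution with $\D(A)=\D(B)=1/2$ admits a $k$-rule $C$ with $\D(C)>0$ and $\D(A\mid C)\ge1/2+\gamma$. Then one explainer, returning cubes of size at most $k\lceil\ln(1/\eps)/(4\gamma)\rceil$, satisfies $\Prob[\x\in A,\z\in B]\le\eps$ under every distribution.
\end{corollary}
\begin{proof}
Given a score $Z$ of degree $k$, give weight $\varphi(C_1)\cdots\varphi(C_m)$ to $C_1\cap\dots\cap C_m$ for each $m$-tuple of cubes with nonempty intersection. This is a score of degree $mk$ with value $Z^m$, which proves the first claim.

For the second, apply the hypothesis to the distribution $\D_{1/2}$ of Theorem~\ref{thm:minimax}. This gives $\rho/(1+\rho)\le1/2-\gamma$, so $\rho\le(1-2\gamma)/(1+2\gamma)\le e^{-4\gamma}$. Now use the first claim and Lemma~\ref{lem:exchange}(i).
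\end{proof}

The hypothesis asks for only one weak rule per distribution, with no requirement on its coverage. The cost is linear in $1/\gamma$, whereas boosting a predictor takes on the order of $1/\gamma^2$ rounds \citep{Freund1997}. The next corollary treats all outputs of a model at once.

\begin{corollary}[Classification and Regression]
\label{cor:all}
For every classifier $f$, we have $\Obl_k(f)\le2\,\Awr_k(f)$. For every model $f$ and every $\eps\in(0,1]$ with $\Awr_k(f)\le\eps$, we have $\Obl_{mk}(f)\le65\,\eps$, where $m=\lceil\log_2(2/\eps)\rceil$.
\end{corollary}
\begin{proof}
Let $f$ be a classifier, which we may assume is not constant. For a label $y$, let $\rho^y$ be the separation ratio of its class from the other class, and let $E_y=\sup_{p}p\,e(\rho^y,p)$. Theorem~\ref{thm:minimax}(ii) gives $\Awr_k(f)\ge E_y$ for both labels. Using on each class the explainer of Theorem~\ref{thm:minimax}(i) gives $\Obl_k(f)\le E_{+1}+E_{-1}$.

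For a general model, let $t=8\sqrt\eps$. Partition $[-1,1]$ into at most $2/t+1\le2/\sqrt\eps$ intervals of length at most $t$. For each interval $I$, let $A_I=f^{-1}(I)$, and let $B_I$ contain the instances whose value is at distance at least $t$ from $I$. If both sets are nonempty, write $\rho=\rho_k(A_I,B_I)$. Theorem~\ref{thm:minimax}(ii) with $p=1/2$ gives
\[
\eps\ge\Awr_k(f)\ge\frac12\cdot\frac{\rho}{1+\rho}\cdot\frac{t^2}{4}\ge4\rho\eps
\]
Thus $\rho\le1/4$, and Corollary~\ref{cor:amplify} gives $\rho_{mk}(A_I,B_I)\le\eps^2/4$. On $A_I$, use the sampler of an optimal score of degree $mk$, or return $\X$ if $B_I$ is empty. By Lemma~\ref{lem:exchange}(i), the probability that $\x\in A_I$ and $\z\in B_I$ for some $I$ is at most $(2/\sqrt\eps)\,\eps^2/4\le\eps$. Outside this event, $|f(\x)-f(\z)|\le2t$, so the loss is at most $t^2=64\eps$. The loss never exceeds $1$, and the claim follows.
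\end{proof}

\section{Dealing with Computational Cost}
\label{sec:cost}

The program \eqref{pb:lp} is exponentially large in general. For ensembles it need not be solved, because the model supplies a score that is easy to sample.

\begin{definition}[Ensemble]
A \emph{member of depth $\Delta$} is a function $g:\X\to\mathbb R$, together with a partition of $\X$ into $\Delta$-cubes, called \emph{cells}, on each of which $g$ is constant. An \emph{ensemble} is a sum $F=g_1+\dots+g_N$ of members. Its \emph{range} is $W=\sum_j(\max g_j-\min g_j)$. \emph{Reporting} a set of members at $\x$ means returning the intersection of their cells that contain $\x$.
\end{definition}

Reporting $m$ members gives an $m\Delta$-cube. The cells of a decision tree are its root-to-leaf paths. Linear classifiers, naive Bayes classifiers and generalized additive models have $\Delta=1$. A member may also be an arbitrary network applied to a fixed window of $\Delta$ features.

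\subsection{Random Forests}

In a \emph{forest}, each member takes values in $\{-1,+1\}$. Let $v(\z)$ be the number of positive votes at $\z$.

Our lower bounds use the \emph{parity forest}. Its $N\Delta$ features take values in $\{-1,+1\}$ and are split into $N$ groups of size $\Delta$. Member $j$ is the product of the features in group $j$. Let $\mu_v$ be the uniform distribution on instances with exactly $v$ positive votes.

\begin{lemma}[Parity Forest]
\label{lem:parity}
Let $C$ be a cube that fixes $s$ features of the parity forest. Suppose that it fixes entirely $i$ groups with a positive vote and $j$ groups with a negative vote. Then
\[
\mu_v(C)=2^{-(s-i-j)}\,\frac{(v)_i\,(N-v)_j}{(N)_{i+j}}
\]
If $s<(m+1)\Delta$, then $i+j\le m$.
\end{lemma}
\begin{proof}
The fraction is the probability that the $i+j$ groups cast the prescribed votes. Given all votes, the groups are independent, and any $\Delta-1$ features of a group are uniform. So $s-i-j$ independent fair bits remain to be matched. The last claim follows from $(i+j)\Delta\le s$.
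\end{proof}

\begin{theorem}[Exact Trade-Off for Forests]
\label{thm:forest}
Consider a forest of depth $\Delta$ and integers $0\le b<a\le N$ and $1\le m\le a$. Let $A=\{v\ge a\}$, $B=\{v\le b\}$ and
\[
\rho=\frac{(b)_m}{(a)_m}\le\Big(\frac ba\Big)^m
\]
On $\x\in A$, report $m$ distinct members drawn uniformly among those that vote $+1$. Then every $\D$ with $\D(A)\ge p$ satisfies $\Prob[\z\in B\mid\x\in A]\le e(\rho,p)$.

For the parity forest and every $p$, there is a distribution with $\D(A)=p$ under which no explainer returning rules of size less than $(m+1)\Delta$ has a smaller error.
\end{theorem}
\begin{proof}
Give weight $1/\binom am$ to each intersection of $m$ positive cells taken from distinct members. The resulting score is $Z(\z)=\binom{v(\z)}{m}/\binom am$, and its sampler is the stated explainer. We have $Z\ge1$ on $A$ and $Z\le\rho$ on $B$. The upper bound follows from Lemma~\ref{lem:exchange}(i), as in the proof of Theorem~\ref{thm:minimax}(i).

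For the lower bound, let $C$ be a cube that fixes fewer than $(m+1)\Delta$ features and has $\mu_a(C)>0$. By Lemma~\ref{lem:parity},
\[
\frac{\mu_b(C)}{\mu_a(C)}=\frac{(b)_i}{(a)_i}\cdot\frac{(N-b)_j}{(N-a)_j}\ge\frac{(b)_i}{(a)_i}\ge\rho
\]
because $i\le m$. Hence \eqref{eq:domination} holds with $\alpha=\mu_a$ and $\beta=\mu_b$. We conclude as in the proof of Theorem~\ref{thm:minimax}(ii).
\end{proof}

In Example~\ref{ex:seven}, we have $\rho\le(5/8)^7<0.038$ and $e(\rho,1/2)\le\rho$. At the other extreme, $m=b+1$ gives $\rho=0$ and recovers the unpruned majoritary reasons of \citet{Audemard2022}.

\subsection{The Path Sampling Explainer}

We now allow real-valued members, as in gradient boosting, and let the size adapt to the instance. Let $f=\operatorname{sign}F$. We assume that $F$ never vanishes, which a small shift of the bias ensures, and that $f$ is not constant. Then the \emph{normalized margin} $\theta(\x)=|F(\x)|/W$ lies in $(0,1)$. For a label $y$, the \emph{support} that member $j$ gives to $y$ at $\z$ is
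\[
a_j^y(\z)=y\,g_j(\z)-\min_{\z'\in\X}y\,g_j(\z')\ \ge0
\]
Note that $\sum_ja_j^y(\z)\le W$. The explainers below rest on one identity.

\begin{lemma}[Independent Sampling]
\label{lem:poisson}
Fix a label $y$ and a rate $\lambda>0$. Reporting each member $j$ independently with probability $1-\exp(-\lambda a_j^y(\x))$ is the sampler of a score proportional to $\exp(\lambda yF)$.
\end{lemma}
\begin{proof}
For each set $J$ of members and each choice of cells $(P_j)_{j\in J}$, give their intersection the weight $\prod_{j\in J}(e^{\lambda a_j^y(P_j)}-1)$, where $a_j^y(P_j)$ is the constant value of $a_j^y$ on $P_j$. An instance $\z$ lies in exactly one such intersection for each $J$. Therefore
\[
Z(\z)=\sum_J\prod_{j\in J}\big(e^{\lambda a_j^y(\z)}-1\big)=\prod_{j}e^{\lambda a_j^y(\z)}
\]
which is a constant multiple of $e^{\lambda yF(\z)}$. At $\x$, the sampler selects $J$ with probability
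\[
\prod_{j\in J}\big(1-e^{-\lambda a_j^y(\x)}\big)\prod_{j\notin J}e^{-\lambda a_j^y(\x)}\qedhere
\]
\end{proof}

Instances with a small margin need a larger rate. The rate then carries information about $\x$, which Algorithm~\ref{alg:sample} pays for by dividing $\eps$ among dyadic ranges of margins.

\begin{algorithm}[t]
\DontPrintSemicolon
\KwIn{ensemble $F=\sum_jg_j$ of range $W$, instance $\x$, error $\eps\in(0,1)$}
$y\gets\operatorname{sign}F(\x)$\;
$r\gets\lceil\log_2(1/\theta(\x))\rceil$\;
$L\gets\ln\big(r(r+1)/\eps\big)$\;
$\lambda\gets2^rL/W$\;
\For{$j=1,\dots,N$}{keep member $j$ with probability $1-\exp(-\lambda a_j^y(\x))$\;}
\Return the intersection of the cells of the kept members at $\x$\;
\caption{Path Sampling Explainer}
\label{alg:sample}
\end{algorithm}

\begin{theorem}[End-to-End Guarantee]
\label{thm:ensemble}
Algorithm~\ref{alg:sample} is $\eps$-valid. On each instance $\x$, with $y$ and $L$ as in the algorithm, the expected number of reported members is at most
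\[
\sum_{j=1}^N\min\Big\{1,\frac{2L\,a_j^y(\x)}{|F(\x)|}\Big\}\le\frac{2L}{\theta(\x)},
\qquad
L=\ln\frac1\eps+O\Big(\log\log\frac4{\theta(\x)}\Big)
\]
Given the extreme values of the members, it uses one evaluation of the ensemble and $O(N)$ further arithmetic operations to select them.
\end{theorem}
\begin{proof}
Let $A_{y,r}$ be the set of instances on which the algorithm computes the values $y$ and $r$, and let $B_y=f^{-1}(-y)$. The rate $\lambda$ is constant on $A_{y,r}$. By Lemma~\ref{lem:poisson}, the algorithm agrees there with the sampler of
\[
Z=\exp\big(\lambda(yF-2^{-r}W)\big)
\]
On $A_{y,r}$ we have $yF\ge2^{-r}W$, so $Z\ge1$. On $B_y$ we have $yF<0$, so $Z\le e^{-L}$. By Lemma~\ref{lem:exchange}(i),
\[
\Prob[\x\in A_{y,r},\z\in B_y]\le\frac{\eps\,\D(B_y)}{r(r+1)}
\]
We have $\sum_{r\ge1}1/(r(r+1))=1$ and $\D(B_{+1})+\D(B_{-1})=1$. Summing over $r$ and $y$ therefore proves validity.

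The size bound follows from $1-e^{-u}\le\min\{1,u\}$, from $\lambda\le2L/|F(\x)|$, and from $\sum_ja_j^y(\x)\le W$. The running time is read off the algorithm.
\end{proof}

The randomness can be drawn once and shared by all instances. Draw independent standard exponential variables $\xi_1,\dots,\xi_N$, and keep member $j$ when $\xi_j\le\lambda a_j^y(\x)$. Repeated queries then receive the same answer. The guarantee holds in expectation over the $\xi_j$, for every distribution chosen independently of them.

\subsection{Instance Optimality}

The natural benchmark for an instance $\x$ is
\[
\opt_\eps(\x)=\inf\big\{\E_{C\sim Q(\x)}[\text{size of }C]\ :\ Q\text{ is an $\eps$-valid explainer}\big\}
\]
The competing explainer may be tailored to $\x$, and may return arbitrarily long rules on all other instances. Call an ensemble \emph{decomposable} if $\X$ is the full product space and the members read pairwise disjoint sets of features. Linear, naive Bayes and generalized additive classifiers over a product space are decomposable with $\Delta=1$. For them, the number of reported members bounds the number of reported features.

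\begin{theorem}[Instance Optimality]
\label{thm:instance}
Let $F$ be decomposable and let $\eps\le1/16$. On every instance $\x$, the expected number of members reported by Algorithm~\ref{alg:sample} is at most
\[
112\,\frac{L}{\ln(1/\eps)}\,\opt_\eps(\x)+10L
\]
In particular, it is $O(\opt_\eps(\x)+\log(1/\eps))$ whenever $\eps\le1/\log_2(4/\theta(\x))$.
\end{theorem}
\begin{proof}
Write $y=f(\x)$ and $a_j=a_j^y(\x)$. Let $n=\lfloor\log_2(1/\eps)\rfloor-3\ge1$, and set
\[
c_j=\min\Big\{1,\frac{n\,a_j}{|F(\x)|}\Big\},\qquad s=\sum_jc_j
\]

\emph{Step 1: forming blocks.} Scan the members, and close a block as soon as its total $c$-value reaches $1$. Each block has total less than $2$, and the leftover members have total less than $1$. The number $q$ of blocks therefore satisfies $s\le2q+1$. In each block, the supports $a_j$ sum to at least $|F(\x)|/n$.

To \emph{reset} a block, replace the features read by each of its members $j$ with values that minimize $y\,g_j$. This is possible because $F$ is decomposable. Resetting $n$ blocks decreases $yF$ by at least $|F(\x)|$. Since $F$ never vanishes, it changes the label.

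\emph{Step 2: a hard distribution.} Suppose that $q\ge2n$. Let $\beta$ be the law of the instance obtained from $\x$ by resetting $n$ distinct blocks chosen uniformly. Let $\D$ give mass $1/2$ to $\x$ and mass $1/2$ to $\beta$.

Let $C\ni\x$ be a rule of size at most $q/4$. Its features belong to at most $q/4$ blocks. If none of these blocks is reset, the new instance lies in $C$. Hence
\[
\beta(C)\ge\prod_{l=0}^{n-1}\Big(1-\frac{q/4}{q-l}\Big)\ge2^{-n},
\qquad
\Rel_{f,\x,\D}(C)=\frac{\beta(C)}{1+\beta(C)}\ge2^{-n-1}
\]
Since $\D(\x)=1/2$, an $\eps$-valid explainer returns such a rule at $\x$ with probability at most $2^{n+2}\eps\le1/2$. Thus $\opt_\eps(\x)\ge q/8$.

\emph{Step 3: comparison.} Whether or not $q\ge2n$, we have $q\le8\,\opt_\eps(\x)+2n$. Hence $s\le16\,\opt_\eps(\x)+5n$. Since $2L\ge n$, Theorem~\ref{thm:ensemble} bounds the expected number of reported members by
\[
\frac{2L}{n}\,s\le\frac{32L}{n}\,\opt_\eps(\x)+10L
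\]
Finally, $\log_2(1/\eps)\ge4$ implies $n\ge\log_2(1/\eps)/5\ge\ln(1/\eps)/3.5$, which gives the stated bound. Under the last hypothesis, $r+1\le\log_2(4/\theta(\x))\le1/\eps$, so $L\le3\ln(1/\eps)$.
\end{proof}

For a majority vote with a constant margin, the explanation has $O(\log(1/\eps))$ features, while every abductive explanation has more than $d/2$. Some structural assumption is necessary in Theorem~\ref{thm:instance}, as the next example shows.

\begin{example}
For large $d$, there are binary linear codes $K_0\subset K_1$ of length $d$, with $|K_1|=2|K_0|$, such that $K_1$ and the dual of $K_0$ both have distance at least $d/10$. A random code of rate $1/2$ and a random subcode of index $2$ have this property, by the Gilbert--Varshamov argument. Let $f=-1$ exactly on $K_0$.

Fix $\x\in K_1\setminus K_0$. Report $m=\lceil10\ln(1/\eps)\rceil$ random features at $\x$, and all features elsewhere. Since $\D(\x)\le\D(C)$, the average error is at most $\E[\D(K_0\cap C)]\le0.9^m\le\eps$. Hence $\opt_\eps(\x)\le m$ for each such $\x$.

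However, under the uniform distribution on $K_1$, both classes are uniform on any set of fewer than $d/10$ features. Every rule of smaller size than $d/10$ then has error $1/2$. For $\eps\le1/16$, every single $\eps$-valid explainer therefore has average size $\Omega(d)$ on $K_1\setminus K_0$.
\end{example}

\subsection{Black-Box Models}

The ensemble need not be the model being explained. It may be an approximation of that model.

\begin{theorem}[Relevance via Exponential Loss]
\label{thm:blackbox}
Let $f$ be any classifier, and let $G$ be any ensemble, of range $W$. On input $\x$, query $y=f(\x)$ and report each member $j$ of $G$ independently with probability $1-\exp(-a_j^y(\x))$. This explainer $Q$ reports at most $W$ members in expectation. For every distribution $\D$,
\[
\Avg_{f,\D}(Q)\le\tfrac12\,\E_{\z\sim\D}\big[e^{-f(\z)G(\z)}\big]
\]
\end{theorem}
\begin{proof}
The expected number of members is at most $\sum_ja_j^y(\x)\le W$. For each label $y$, let $M_y=\E_\D[\one_{\{f=y\}}e^{-fG}]$. By Lemma~\ref{lem:poisson}, on the class $A=f^{-1}(y)$, the explainer is the sampler of $Z=e^{yG}$. With $B=f^{-1}(-y)$, we have $\E_\D[\one_A/Z]=M_y$ and $\E_\D[Z\one_B]=M_{-y}$. Applying Lemma~\ref{lem:exchange}(ii) to both labels gives
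\[
\Avg_{f,\D}(Q)\le\sqrt{M_{+1}M_{-1}}\le\tfrac12(M_{+1}+M_{-1})\qedhere
\]
\end{proof}

The constant is tight, as $G=0$ and a balanced $f$ show. The right-hand side is the objective minimized by AdaBoost \citep{Freund1997}, so boosting a surrogate directly controls relevance, with no independence assumption and no factor depending on $k$. It is a population loss, however, and rare instances on which $G$ is confidently wrong can dominate it. We make no claim about estimating it from a small sample.

\section{Comparison with Surrogates}
\label{sec:surrogates}

A \emph{partition explainer} chooses a partition of $\X$ into $k$-rules and returns the part that contains $\x$. The partition may be random and may depend on $f$ and $\D$, but not on $\x$. Returning the path of $\x$ in a surrogate decision tree, as in \citet{Blanc2021}, is a partition explainer. So is reporting a uniform subsample of an ensemble. The \emph{fidelity error} of a surrogate $\psi:\X\to\mathbb R$ is $\E_{\z\sim\D}[\ell(\psi(\z),f(\z))]$. Both lower bounds of this section come from one estimate.

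\begin{lemma}[Two-Sided Perturbation]
\label{lem:twosided}
Consider the parity forest with $N=2n$ members. Let $u$ and $m$ be integers in $[1,n/2]$, and set $\tau=u/n$ and $\kappa=(1-4\tau^2)^{m/2}$. Every rule $C$ of size less than $(m+1)\Delta$ satisfies
\[
\sqrt{\mu_{n+u}(C)\,\mu_{n-u}(C)}\ge\kappa\,\mu_n(C)
\]
\end{lemma}
\begin{proof}
For a cube, Lemma~\ref{lem:parity} gives
\[
\frac{\mu_{n+u}(C)\,\mu_{n-u}(C)}{\mu_n(C)^2}
=\prod_{l<i}\Big(1-\frac{u^2}{(n-l)^2}\Big)\prod_{l<j}\Big(1-\frac{u^2}{(n-l)^2}\Big)\ge(1-4\tau^2)^m
\]
because $i+j\le m$ and $n-l\ge n/2$. A general rule is a disjoint union of such cubes, and the inequality extends to it by Cauchy--Schwarz.
\end{proof}

\subsection{Classification}

\begin{theorem}[Surrogates Lose a Quadratic Factor]
\label{thm:surrogate}
In the setting of Lemma~\ref{lem:twosided}, let $f$ be the majority vote, with ties broken arbitrarily. Let $\D=\frac12(\mu_{n+u}+\mu_{n-u})$ and $k=m\Delta$.
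\begin{enumerate}
\item[(i)] Reporting $m$ random members that agree with the prediction gives an average relevance error of at most $e^{-2\tau m}$.
\item[(ii)] Every partition explainer with budget $k$ has an average relevance error of at least $\frac12(1-4\tau^2)^m$.
\item[(iii)] Every surrogate that depends on at most $k$ features has a fidelity error of at least $\frac14(1-4\tau^2)^m$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) is Theorem~\ref{thm:forest}, applied to each class with $a=n+u$, $b=n-u$ and $p=1/2$. Indeed, $e(\rho,1/2)\le\rho\le((1-\tau)/(1+\tau))^m\le e^{-2\tau m}$.

Write $\alpha=\mu_{n+u}$ and $\beta=\mu_{n-u}$. For a fixed partition into $k$-rules, the average relevance error is $H=\sum_Ch(\alpha(C),\beta(C))$. By Lemma~\ref{lem:twosided} and Cauchy--Schwarz,
\[
\kappa^2\le\Big(\sum_C\sqrt{\alpha(C)\beta(C)}\Big)^2\le H\sum_C\big(\alpha(C)+\beta(C)\big)=2H
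\]
Averaging over the choice of partition proves (ii).

A surrogate on $k$ features is constant on each part of a partition into $k$-cubes. Its contribution to the fidelity error on a part $C$ is at least
\[
\min_{c\in\mathbb R}\ \frac{\alpha(C)(1-c)^2+\beta(C)(1+c)^2}{8}=\frac12\,h(\alpha(C),\beta(C))
\]
The total is at least $H/2\ge\kappa^2/4$, which proves (iii).
\end{proof}

Here every instance drawn from $\D$ has normalized margin $\tau/2$. For large $N$, $\tau\le1/4$ and $\eps\le1/4$, partition explainers need $\Omega(\log(1/\eps)/\tau^2)$ members, while sampling needs $O(\log(1/\eps)/\tau)$. At $m\approx1/\tau^2$, every sparse surrogate has constant fidelity error, yet sampled explanations have relevance error $e^{-\Omega(1/\tau)}$. No bound that passes through fidelity can certify them.

\subsection{Regression}

The speed-up above comes from the one-sided nature of a binary prediction: it is harmless for an explanation to select instances with more votes than $\x$. A real-valued prediction must be matched from both sides, and the speed-up disappears.

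\begin{theorem}[Regression Forests]
\label{thm:regression}
Let $m\ge1$. If $f$ is an average of members of depth $\Delta$ with values in $[-1,1]$, then $\Obl_{m\Delta}(f)\le1/(2m)$. For some such $f$, we have $\Awr_{m\Delta}(f)\ge1/(1200\,m)$.
\end{theorem}
\begin{proof}
For the upper bound, report $m$ members drawn uniformly with replacement, independently of $\x$. Let $\hat f$ be their average. Given the draw, $\x$ and $\z$ are independent and identically distributed within a common part of the induced partition, and $\hat f$ is constant on that part. Hence
\[
\Avg_{f,\D}(Q)=\tfrac12\,\E\big[\operatorname{Var}(f\mid\text{part})\big]\le\tfrac12\,\E\big[(f(\x)-\hat f(\x))^2\big]\le\frac1{2m}
\]

For the lower bound, let $u=\lceil\sqrt m\,\rceil$ and $n=4u^2$, and let $f$ be the average of the parity forest with $2n$ members. In Lemma~\ref{lem:twosided}, we have $\tau=1/(4u)$. So $1/(64m)\le\tau^2\le1/(16m)$ and $\kappa\ge3/4$.

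Let $\beta=\frac12(\mu_{n+u}+\mu_{n-u})$ and $\D=\frac12(\mu_n+\beta)$. The model equals $0$ under $\mu_n$ and $\pm\tau$ under $\beta$. By Lemma~\ref{lem:twosided} and the AM--GM inequality, every $m\Delta$-rule satisfies $\beta(C)\ge\frac34\mu_n(C)$. If $\D(C)>0$, it follows that $\D(f\neq0\mid C)\ge3/7$. Counting only the instances $\x$ drawn from $\mu_n$, every explainer has an average error of at least
\[
\frac12\cdot\frac37\cdot\frac{\tau^2}{4}\ge\frac1{1200\,m}\qedhere
\]
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Probabilistic explanations can be valid without independent features and without any knowledge of the data distribution. For each class, the best worst-case guarantee is determined by a linear program, and it is attained by sampling conjunctions with fixed weights. Knowledge of the distribution and richer rules on the same number of features do not improve it. For ensembles, the resulting explainers run in linear time. They are exactly optimal for forests in the worst case, near-optimal on every instance for additive classifiers, and quadratically shorter than surrogate-based explanations. Three questions remain open.

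\paragraph{Scores for other models.} Theorem~\ref{thm:minimax} applies to every classifier, but we can sample efficiently only when the model has the form of an ensemble. It would be valuable to extract good scores from neural networks, or from ensembles whose trees interact strongly, where Theorem~\ref{thm:instance} does not apply.

\paragraph{Partial knowledge of the distribution.} For a particular population, an aware explainer can do much better than the worst case. How many samples are needed to obtain this gain is unknown. Theorem~\ref{thm:blackbox} suggests that the answer depends on the tails of the distribution.

\paragraph{Several classes.} Theorem~\ref{thm:minimax} separates any one class from all the others, but a plurality vote must be defended against several rivals at once, much as a regression value must be matched from both sides. An efficient instance-optimal explainer for multiclass linear models is the natural next target.

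\end{document}
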